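\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Tsirelson's bound and the assistance of many noisy boxes\\ to a noiseless classical channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a single use of a noiseless classical channel with $n\ge2$ letters be assisted by arbitrarily many copies of a fixed non-signaling box, wired together in any way. We ask for the least number $s_n$ of letters with which shared randomness alone can exactly reproduce every channel obtained in this way.

If all entries of the box are positive, then $s_n$ is at most a constant times $n$. For the Popescu--Rohrlich box of visibility $\eta<1$, it is of order $n/(1-\eta)$, and it detects Tsirelson's bound: for $n=2$ and for all sufficiently large $n$, we have $s_n<2n$ if and only if $\eta\le1/\sqrt2$. On an interval of visibilities just beyond this bound, $s_n=2n$ for every $n\ge2$, so the whole supply of boxes is worth exactly one bit. The lower bound $2n$ holds for every box with two receiver inputs that violates macroscopic locality. For boxes with two receiver inputs and unbiased binary outputs, $s_2$ is two, three, or at least four according as the box is local, quantum but nonlocal, or not quantum.
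\end{abstract}

\section{Introduction}

A non-signaling box carries no messages, but it can enlarge the set of noisy channels that one use of a noiseless channel is able to simulate. Frenkel and Weiner \cite{FW} measure this help by the number of letters needed to do the same work with shared randomness only; in the terminology of \cite{sigdim}, this is a signaling dimension. Cubitt, Leung, Matthews and Winter \cite{CLMW} had shown that no fixed number of letters replaces a bit assisted by an arbitrary box. Frenkel and Weiner proved that four letters replace a bit assisted by a maximally entangled state. They guessed that $n^2$ letters always replace $n$ entanglement-assisted ones, and suggested that a bound of this kind could serve as a principle restricting the boxes found in nature.

The advantage over an unassisted bit has since been studied in several small scenarios \cite{Vieira,Hardy,ST}. The $n^2$ bound was recently refuted by Tavakoli \cite{Tav}: as the dimension of the entangled state grows, the cost of an assisted trit is unbounded.

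This leaves open what such a principle would say about boxes. If a box exists in nature, then so do many copies of it, and its users can feed the outputs of some copies into others. We therefore fix a box $\omega$ and ask: \emph{how many letters replace $n$ letters together with an unlimited supply of $\omega$?} Call this number $s_n(\omega)$. The basic example is the noisy Popescu--Rohrlich box \cite{PR},
\[
\omega_\eta(a,b|u,v)=\tfrac14\bigl(1+\eta\,ab(-1)^{uv}\bigr),\qquad a,b\in\{\pm1\},\quad u,v\in\{0,1\},
\]
of visibility $0\le\eta\le1$. It is local if and only if $\eta\le1/2$, and quantum if and only if $\eta\le1/\sqrt2$, which is Tsirelson's bound \cite{Ts}. In the quantum range, \cite{FW} gives $s_2(\omega_\eta)\le4$. We know of no other result showing that $s_n(\omega_\eta)$ is even finite for some $n\ge2$ and $\eta>1/2$.

\subsection{Game interpretation}

The games that matter here have the following form. Alice is told a set $S$ of forbidden answers and sends one letter to Bob, who must give an answer outside $S$. Without boxes, a strategy using $m$ letters amounts to a random list $I$ of at most $m$ answers, and the team loses when $I\subseteq S$. By the method of \cite{FW15,FW}, a channel can be simulated with $m$ letters precisely when one random list does at least as well as the channel against every $S$.

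In an assisted protocol, Bob's answer may be taken to consist of the letter he received and the outputs of his boxes. A list then needs at least one entry for each letter. To get by with fewer than $2n$ entries, it must serve some letter with a \emph{single} entry. We shall see that this is impossible for $\omega_\eta$ with $\eta>1/\sqrt2$. Roughly speaking, Alice can use many boxes to choose between two of Bob's statistics as if they were Gaussian variables with correlation $1-2\eta^2$. For a random choice of the statistics, their values on any short list are uncorrelated. Once $1-2\eta^2$ is negative, a single entry is too often the cause of a loss.

\subsection{Quantum vs.\ post-quantum boxes}

Our main result is Theorem~\ref{main}. There are absolute constants $n_0$ and $\eta_1>1/\sqrt2$ such that
\begin{align*}
s_n(\omega_\eta)<2n\ &\Longleftrightarrow\ \eta\le1/\sqrt2 &&\text{for $n=2$ and for $n\ge n_0$},\\
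s_n(\omega_\eta)&=2n &&\text{for $1/\sqrt2<\eta\le\eta_1$ and all $n\ge2$}.
\end{align*}
Thus, for these $n$, Tsirelson's bound is the point beyond which the boxes are worth a full extra bit. In Theorem~\ref{growth} we determine $s_n(\omega_\eta)$ within a factor of $9/2$ for all $n\ge2$ and $0<\eta<1$.

Two of the ingredients apply to general boxes. By Theorem~\ref{noise}, every box with positive entries satisfies $s_n(\omega)\le Kn$ for some $K=K(\omega)$. This should be compared with the simulation in \cite{Tav}, which uses $O(n\log(1/t))$ letters when the \emph{whole channel} is replaced by noise with a small probability $t$. Applied to $N$ independently noisy boxes, that bound grows linearly in $N$, whereas ours does not depend on $N$. By Theorem~\ref{lower}, $s_n(\omega)\ge2n$ for every box with two receiver inputs that violates the macroscopic locality of Navascu\'es and Wunderlich \cite{NW}. For such inputs and unbiased binary outputs, $s_2$ then tells apart local, quantum and post-quantum boxes (Theorem~\ref{tri}).

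Tsirelson's bound has been derived from other requirements, notably from Information Causality \cite{IC}, a generalization of which recovers the whole set of quantum correlators in the simplest Bell scenario \cite{GM}. There the receiver has an input of his own and the constraint is entropic. Here he has no input, and we only count letters. Passing to a Gaussian limit of many boxes, as we do for the lower bounds, is the idea of \cite{NW}; see also \cite{Rohr}. Our upper bounds use reverse hypercontractivity \cite{Borell,MOS}, which we extend to wirings of noisy boxes. The corresponding extension of ordinary hypercontractivity is due to Beigi and Gohari \cite{BG}.

\section{Preliminaries}

All alphabets are finite, logarithms are natural, and $[n]=\{1,\dots,n\}$. As in \cite{FW}, $C_m^{SR}(X\to Y)$ is the set of channels that can be simulated with $m$ letters and shared randomness, that is, the convex hull of the maps $X\to Y$ taking at most $m$ values. The following criterion is the method of \cite{FW15,FW}.

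\begin{Lemma}\label{list}
A channel $\mathcal N$ lies in $C_m^{SR}(X\to Y)$ if and only if there is a random nonempty set $I\subseteq Y$ with $|I|\le m$ such that
\[
\Pr(I\subseteq S)\le\mathcal N(S|x)\qquad\text{for all $x\in X$ and $S\subseteq Y$}.
\]
\end{Lemma}

\begin{proof}
If $\mathcal N$ is the average of a random map, let $I$ be the range of that map. Conversely, by the Supply--Demand Theorem \cite[Corollary 2.1.5]{LP}, the inequalities imply that for each $x$ one can couple $I$ with an output $y\sim\mathcal N(\cdot|x)$ so that $y\in I$. The parties share $I$; Alice draws $y$ conditionally on $I$ and sends its position in $I$.
\end{proof}

A \emph{box} is a conditional distribution $\omega(a,b|u,v)$ whose marginals $\omega(a|u)$ and $\omega(b|v)$ do not depend on the other input. Alice holds $(u,a)$ and Bob holds $(v,b)$. A \emph{wiring} of $N$ copies for Bob is a decision tree. At each of $N$ steps it selects an unused copy and an input for it, depending on the outputs seen so far. His \emph{record} $b=(b_1,\dots,b_N)$, indexed by the copies, determines the branch taken, and hence the inputs $v_i(b)$. Alice's wirings are defined in the same way; her order may differ from his. The joint law of the records is
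\[
P(a,b)=\prod_{i=1}^N\omega\bigl(a_i,b_i\,|\,u_i(a),v_i(b)\bigr).
\]
We often \emph{sum along the tree}: if $F_i(\,\cdot\,;b)$ is a probability distribution that depends only on the outputs seen before copy $i$ is used, then $\sum_b\prod_iF_i(b_i;b)=1$, as one sees by summing over the last output first. In particular, the law of either record does not depend on the wiring of the other party.

In a \emph{protocol with $n$ letters}, Alice runs a wiring that depends on her input $x$ and sends a letter $r(x,a)\in[n]$. Bob runs a wiring that depends on $r$ and outputs a function of $(r,b)$. Allowing private or shared randomness gives mixtures of such protocols. We define $s_n(\omega)\in[n,\infty]$ as the least $m$ such that all the resulting channels, for all $N$, $X$ and $Y$, belong to $C_m^{SR}(X\to Y)$. Since Bob can add noise to his outputs, $s_n(\omega_\eta)$ is nondecreasing in $\eta$.

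The sets $C_m^{SR}$ are convex and stable under processing of the output. So it suffices to consider protocols without extra randomness in which Bob outputs $(r,b)$ itself. A set $S$ of outputs is then a family $(S_r)_{r\in[n]}$ of sets of records, and likewise $I=(I_r)_{r\in[n]}$. Having fixed $x$ and $S$, let $P_r$ be the joint law when Bob runs his $r$th wiring, and put
\[
f_r(a)=P_r(b\in S_r\,|\,a),\qquad\mu_r=\E f_r,\qquad g=\E\min_rf_r .
\]
The numbers $\mu_r$ do not depend on $x$, and $\mathcal N(S|x)\ge g$. A \emph{sample for $r$} is a record drawn from the marginal law $P_r(b)$. If $I$ consists of $k_r$ samples for each $r$, all independent, then
\begin{equation}\label{samples}
\Pr(I\subseteq S)=\prod_r\mu_r^{k_r}.
\end{equation}
When comparing this with $g$, we may assume that every $\mu_r$ is positive.

Let $G_u$ be the space of real functions of Alice's output that have mean zero under $\omega(\cdot|u)$, with the $L^2$ inner product. Define $H_v$ in the same way for Bob. We take these functions to vanish on outputs of probability zero. The box is \emph{macroscopically local} \cite{NW} if there are linear isometries $\alpha_u$ and $\beta_v$ of the spaces $G_u$ and $H_v$ into one real Hilbert space such that
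\[
\langle\alpha_uk,\beta_v\phi\rangle=\sum_{a,b}\omega(a,b|u,v)k(a)\phi(b)\qquad(k\in G_u,\ \phi\in H_v).
\]
In other words, the covariances prescribed by the box extend to a positive semidefinite matrix. A \emph{correlation box} has the form $\frac14(1+ab\,\gamma_{uv})$ with $a,b\in\{\pm1\}$. For such a box the condition says that $\gamma_{uv}=\langle\alpha_u,\beta_v\rangle$ for some unit vectors. By Tsirelson's theorem \cite{Ts}, this holds if and only if the box is quantum.

Finally, write $\|h\|_p=(\E h^p)^{1/p}$ for $h\ge0$ and $p\ne0$. We use the reverse hypercontractive inequality
\begin{equation}\label{rhc}
\|Th\|_{-q}\ge\|h\|_p\qquad\text{whenever $q>0$ and $p=1-\theta(1+q)>0$}
\end{equation}
in two known cases. It holds with $\theta=\eta^2$ for $Th=\eta h+(1-\eta)\E h$ on an unbiased bit \cite{Borell}. It holds with $\theta=1-\varepsilon$ for $Th=(1-\varepsilon)h+\varepsilon\E h$ on any finite probability space \cite{MOS}.

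\begin{Lemma}\label{wired}
Suppose either that $\omega=\omega_\eta$ with $0<\eta<1$ and $\theta=\eta^2$, or that
\begin{equation}\label{eps}
\omega(a,b|u,v)\ge\varepsilon\,\omega(a|u)\,\omega(b|v)\qquad\text{for all $a,b,u,v$},
\end{equation}
with $0<\varepsilon<1$ and $\theta=1-\varepsilon$. Fix any wirings for Alice and Bob. Let $h\ge0$ be a function of Bob's record with $\E h>0$, and put $f(a)=\E[h\,|\,a]$. Then, for $p$ and $q$ as in \eqref{rhc},
\[
\E f^{-q}\le\|h\|_p^{-q}\qquad\text{and}\qquad\E\log f\ge\log\|h\|_{1-\theta}.
\]
\end{Lemma}

\begin{proof}
In both cases $\omega$ is obtained from a box $\omega'$ with the same marginals by applying the noise $T$ to Bob's output. In the first case $\omega'=\omega_1$. In the second,
\[
\omega'(a,b|u,v)=\bigl(\omega(a,b|u,v)-\varepsilon\,\omega(a|u)\omega(b|v)\bigr)/(1-\varepsilon).
\]
Put $p'=q/(1+q)$. We prove by induction on $N$ that
\begin{equation}\label{two}
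\E\,k(a)h(b)\ge\|k\|_{p'}\|h\|_p\qquad\text{for all $k,h\ge0$}.
\end{equation}
This is trivial for $N=0$. Say Bob starts with copy $1$ and input $v$, and let $c$ be the output of $\omega'$ from which the noise produces $b_1$. Condition on $(c,b_1)$. Alice's side of copy $1$ now answers an input $u$ according to $\omega'(\cdot,c|u,v)/\omega'(c|v)$. Draw its answers $\zeta=(\zeta_u)$ to all inputs in advance. Given $\zeta$, both parties run wirings of the remaining $N-1$ copies. Hers depends only on $\zeta$, and his only on $b_1$. The law of $\zeta$ depends only on $c$. Apply the induction hypothesis and average over $\zeta$. As $p'<1$, Jensen's inequality gives
\[
\E[kh\,|\,c,b_1]\ge K(c)H(b_1),\qquad K(c)^{p'}=\E[k^{p'}|\,c],\quad H(b_1)^p=\E[h^p\,|\,b_1].
\]
By the reverse H\"older inequality and \eqref{rhc}, the expectation of the right side is
\[
\E[K\cdot TH]\ge\|K\|_{p'}\|TH\|_{-q}\ge\|K\|_{p'}\|H\|_p=\|k\|_{p'}\|h\|_p .
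\]
This proves \eqref{two}. Because of the noise, $f>0$ almost surely. The choice $k=f^{-q-1}$ gives the first claim, and letting $q\to0$ gives the second.
\end{proof}

\section{Main results}

We begin with the fact that noise makes an unlimited supply of boxes worth a bounded number of bits. Note that a box with positive entries satisfies \eqref{eps} for some $\varepsilon$.

\begin{Th}\label{noise}
If $\omega$ satisfies \eqref{eps} with $0<\varepsilon<1$, then $s_n(\omega)\le n\lceil1/\varepsilon\rceil$. If $0<\eta<1$, then $s_n(\omega_\eta)\le n\lceil1/(1-\eta^2)\rceil$.
\end{Th}

\begin{proof}
By Jensen's inequality and Lemma~\ref{wired}, applied to the indicators of the sets $S_r$,
\[
g\ge\E\prod_rf_r\ge\exp\sum_r\E\log f_r\ge\prod_r\mu_r^{1/(1-\theta)}.
\]
Take $\lceil1/(1-\theta)\rceil$ samples for each letter, and use \eqref{samples} and Lemma~\ref{list}.
\end{proof}

For the lower bound we need a witness to the failure of macroscopic locality. For $\phi\in H_v$, let $\phi^u\in G_u$ be the conditional expectation of $\phi(b)$ given $a$, when the inputs are $u$ and $v$. Put $\sigma_u(\phi)=(\|\phi\|^2-\|\phi^u\|^2)^{1/2}$.

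\begin{Lemma}\label{witness}
Suppose that Bob's inputs are $0$ and $1$, and that $\omega$ is not macroscopically local. Then there are inputs $u_j$, functions $\phi_j\in H_0$ and $\psi_j\in H_1$ for $j\in[J]$, and a number $\sigma>0$, such that
\[
\sum_j\phi_j\otimes\psi_j=0,\qquad\sigma^2+\sum_j\langle\phi_j^{u_j},\psi_j^{u_j}\rangle<0,
\]
and both $\sum_j\sigma_{u_j}(\phi_j)^2$ and $\sum_j\sigma_{u_j}(\psi_j)^2$ are at most $\sigma^2$.
\end{Lemma}

\begin{proof}
Suppose that some bilinear form $\Gamma$ on $H_0\times H_1$ satisfies
\begin{equation}\label{Gamma}
\Gamma(\phi,\psi)\le\langle\phi^u,\psi^u\rangle+\sigma_u(\phi)\sigma_u(\psi)\qquad\text{for all $u,\phi,\psi$}.
\end{equation}
For each $u$, consider the following quadratic form on $G_u\oplus H_0\oplus H_1$:
\begin{multline*}
\|k\|^2+\|\phi\|^2+\|\psi\|^2+2\langle k,\phi^u+\psi^u\rangle+2\Gamma(\phi,\psi)\\
=\|k+\phi^u+\psi^u\|^2+\sigma_u(\phi)^2+\sigma_u(\psi)^2+2\bigl(\Gamma(\phi,\psi)-\langle\phi^u,\psi^u\rangle\bigr).
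\end{multline*}
It is nonnegative, by \eqref{Gamma} applied to $-\psi$. Its restriction to $H_0\oplus H_1$ does not depend on $u$. Glue the associated Hilbert spaces along this common subspace, making its complements mutually orthogonal. This shows that $\omega$ is macroscopically local, contrary to the assumption.

So the linear inequalities \eqref{Gamma} have no solution. Finitely many of them confine $\Gamma$ to a compact set, hence some finite subsystem has no solution. Apply Farkas' lemma and absorb the multipliers into the functions $\phi_j$. We get $\sum_j\phi_j\otimes\psi_j=0$ and
\[
\sum_j\langle\phi_j^{u_j},\psi_j^{u_j}\rangle+\sum_j\sigma_{u_j}(\phi_j)\sigma_{u_j}(\psi_j)<0 .
\]
Replacing $(\phi_j,\psi_j)$ by $(\lambda_j\phi_j,\psi_j/\lambda_j)$ with $\lambda_j>0$ preserves both relations. In this way $\sigma_{u_j}(\phi_j)^2$ and $\sigma_{u_j}(\psi_j)^2$ can both be brought arbitrarily close to $\sigma_{u_j}(\phi_j)\sigma_{u_j}(\psi_j)$. Take $\sigma^2$ slightly larger than the sum of these products.
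\end{proof}

For $\omega_\eta$ one can take $(u_1,u_2)=(1,0)$, $\phi_1=\phi_2=\psi_1=-\psi_2=b$ and $\sigma^2=2(1-\eta^2)$. The quantity required to be negative is then $2(1-2\eta^2)$.

\begin{Th}\label{lower}
If the restriction of $\omega$ to some two inputs of Bob is not macroscopically local, then $s_n(\omega)\ge2n$ for every $n\ge2$. This holds even if each party must choose all inputs before seeing any output.
\end{Th}

\begin{proof}
Call the two inputs $0$ and $1$, and take the data of Lemma~\ref{witness}. Let $M$ be large. The parties share $n$ blocks of $M^3$ copies each. On receiving $r$, Bob gives input $0$ to the copies in block $r$ and input $1$ to all others, and outputs $(r,b)$. An input $x$ of the channel specifies Alice's inputs and her rule $a\mapsto r$, all choices being allowed.

Suppose that $2n-1$ letters simulate this channel for every $M$, and let $I$ be as in Lemma~\ref{list}. Alice has an input on which she always sends $r$. Hence $\Pr(I_r\subseteq S_r)\le\mu_r$ for every set $S_r$. In particular, every $I_r$ is nonempty almost surely, so some letter $r$ has $\Pr(|I_r|=1)\ge1/n$. Fix this $r$, and any $r'\ne r$. Call a record $b$ \emph{typical} if the average of $\sum_j\phi_j(b_i)^2$ over the copies $i$ of block $r$ is within $1/M$ of $\sum_j\|\phi_j\|^2$. By Chebyshev's inequality, the other records have total $P_r$-probability $O(1/M)$. Therefore $I_r$ consists of a single typical record with probability at least $1/n-o(1)$.

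We now choose a random set $S$, independently of $I$. For $j\in[J]$ and $l\in[M]$, pick distinct copies $i_{jl}$ in block $r$ uniformly at random, and independent uniform signs $e_{jl}$. Let $\zeta$ and $\zeta'$ be further independent centered Gaussian variables, of variances $\sigma^2-\sum_j\sigma_{u_j}(\phi_j)^2$ and $\sigma^2-\sum_j\sigma_{u_j}(\psi_j)^2$. Put
\[
Z(b)=\zeta+\frac1{\sqrt M}\sum_{j,l}e_{jl}\,\phi_j(b_{i_{jl}}),\qquad
Z'(b)=\zeta'+\frac1{\sqrt M}\sum_{j,l}e_{jl}\,\psi_j(b_{i_{jl}}).
\]
Let $S_r=\{Z>t\}$ and $S_{r'}=\{Z'>-t'\}$, and let $S$ contain all outputs with other letters. Here $t$ is arbitrary but fixed, and $t'=2B\sqrt n$ with $B^2=\sigma^2+\sum_j\max\psi_j^2$. Let $(U,U')$ be a centered Gaussian pair with variances $\sum_j\|\phi_j^{u_j}\|^2$ and $\sum_j\|\psi_j^{u_j}\|^2$, and with covariance $\sum_j\langle\phi_j^{u_j},\psi_j^{u_j}\rangle$. With an independent standard Gaussian $\xi$, put
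\[
W=U+\sigma\xi,\qquad W'=U'+\sigma\xi .
\]
By Lemma~\ref{witness}, $W$ and $W'$ have negative covariance.

\emph{The list.} Fix a value of $I$ in which $I_r=\{b\}$ with $b$ typical. Choosing the $i_{jl}$ with replacement changes probabilities by $O(1/M)$. After this change, the vector formed by $Z(b)$ and the $Z'(b')$ with $b'\in I_{r'}$ is a Gaussian vector plus a normalized sum of $M$ independent, identically distributed, uniformly bounded centered vectors. The variance of $Z(b)$ is within $1/M$ of that of $W$. Each $Z'(b')$ has variance at most $B^2$, and
\[
\operatorname{Cov}\bigl(Z(b),Z'(b')\bigr)=M^{-3}\sum_{i\text{ in block }r}\ \sum_j\phi_j(b_i)\psi_j(b'_i)=0 .
\]
Any sequence of such lists with $M\to\infty$ has a subsequence along which $|I_{r'}|$ is constant and the covariance matrices converge. Along it, the vector tends in law to a Gaussian vector whose first coordinate is independent of the rest. By Chebyshev's inequality, the rest all exceed $-t'$ with probability at least $1-2nB^2/t'^2=1/2$. As the sequence of lists was arbitrary, it follows that
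\begin{equation}\label{listside}
\liminf_{M\to\infty}\Pr(I\subseteq S)\ge\frac1{2n}\Pr(W\ge t),
\end{equation}
where the probability on the left is over both $I$ and $S$.

\emph{The channel.} Let Alice give input $u_j$ to the copies $i_{jl}$ and compute
\[
\bar Z=\frac1{\sqrt M}\sum_{j,l}e_{jl}\,\phi_j^{u_j}(a_{i_{jl}}),\qquad
\bar Z'=\frac1{\sqrt M}\sum_{j,l}e_{jl}\,\psi_j^{u_j}(a_{i_{jl}}).
\]
She sends $r$ if $\bar Z-t\le\bar Z'+t'$, and $r'$ otherwise. This defines an input $x$ that depends on the $i_{jl}$ and $e_{jl}$. Average over all the random choices. By the central limit theorem, $(\bar Z,\bar Z',Z)$ under $P_r$ tends in law to $(U,U',W)$, and $(\bar Z,\bar Z',Z')$ under $P_{r'}$ tends to $(U,U',W')$. Since $U-U'=W-W'$, we obtain
\begin{align*}
\limsup_{M\to\infty}\E\,\mathcal N(S|x)&\le\Pr(0\le W-t\le W'+t')+\Pr(0\le W'+t'\le W-t)\\
&\le2\Pr(W\ge t,\ W'\ge-t').
\end{align*}
Together with \eqref{listside} and Lemma~\ref{list}, this gives $\Pr(W'\ge-t'\,|\,W\ge t)\ge1/(4n)$ for every $t$. But $W'$ is a negative multiple of $W$ plus an independent variable, so this conditional probability tends to zero as $t\to\infty$, a contradiction.
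\end{proof}

At $\eta=1/\sqrt2$, Theorem~\ref{noise} gives $2n$ letters. To save a letter there, and to keep the bound $2n$ beyond that point, we need a second estimate. It says that Alice cannot fit a rare event of Bob almost entirely inside a very rare event of her own. The exponent is the one suggested by Borell's Gaussian noise stability theorem \cite{Borell85}. The proof is a step-by-step change of measure, in the spirit of Marton's method \cite{Marton}.

\begin{Lemma}\label{tilt}
Let $0<\eta<1$ and $0\le\kappa\le\eta$, and fix wirings of copies of $\omega_\eta$ for Alice and Bob. Let $S$ be a set of Bob's records of probability $e^{-t^2}$, where $t\ge0$. Let $A$ be a set of Alice's records of probability at most $e^{-(\kappa t+6)^2}$. Then
\[
P(a\notin A,\ b\in S)\ge\exp\Bigl(-t^2-\frac{((\eta-\kappa)t+6)^2}{1-\eta^2}\Bigr).
\]
\end{Lemma}

\begin{proof}
Put $\theta=\eta^2$, $\Delta=\eta-\kappa$ and $\beta=\operatorname{artanh}\eta$.

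\emph{One copy.} For $\nu\in[-1,1]$ we construct a law $\pi_\nu$ of a pair of signs $(c,b)$, with $\E b=\nu$ and $\E c=\kappa\nu$, such that
\begin{equation}\label{onestep}
\ell_\nu(c,b):=\log\frac{2\pi_\nu(c|b)}{1+\eta cb}\quad\text{satisfies}\quad
|\ell_\nu|\le\frac{2\Delta|\nu|}{1-\theta},\qquad\E\,\ell_\nu\le\frac{\Delta^2\nu^2}{2(1-\theta)}.
\end{equation}
By symmetry assume $\nu\ge0$. Let $b$ have mean $\nu$, and let $\pi_\nu(c|b)$ be proportional to $e^{(\beta b-\tau)c}$. The mean of $c$ is $F(\tau)=\E\tanh(\beta b-\tau)$. This function decreases, with $F(0)=\eta\nu$ and $F(\beta)\le0$. So we can choose $\tau\in[0,\beta]$ with $F(\tau)=\kappa\nu$.

For $0\le s\le\tau$, the variable $w=\tanh(\beta b-s)$ has nonnegative mean. Its values are $w_+=\tanh(\beta-s)$ and $-w_-=-\tanh(\beta+s)$. From $(w-w_+)(w+w_-)=0$ we get
\[
\E w^2=w_+w_--(w_--w_+)\E w\le w_+w_-=\frac{\theta-\tanh^2s}{1-\theta\tanh^2s}\le\theta .
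\]
Thus $-F'(s)=1-\E w^2\ge1-\theta$, and so $s\le(F(0)-F(s))/(1-\theta)$. Now
\[
\ell_\nu=-\tau c+\log\cosh\beta-\log\cosh(\beta b-\tau).
\]
Hence $|\ell_\nu|\le2\tau\le2\Delta\nu/(1-\theta)$. Differentiating the mean of this expression with respect to $\tau$ gives
\[
\E\,\ell_\nu=\int_0^\tau s\,(-F'(s))\,ds\le\frac{(F(0)-F(\tau))^2}{2(1-\theta)},
\]
which proves \eqref{onestep}.

\emph{Many copies.} Put $c_i=(-1)^{u_i(a)v_i(b)}a_i$, so that $P(a,b)=\prod_i(1+\eta c_ib_i)/4$. For fixed $b$ the map $a\mapsto c$ is a bijection, since $a$ can be recovered step by step in Alice's order. Let $\nu_i$ be the mean of $b_i$ under the uniform law on $S$, conditionally on the outputs Bob sees before using copy $i$. If these outputs do not occur in $S$, put $\nu_i=0$. Define
\[
Q(a,b)=\prod_i\pi_{\nu_i}(c_i,b_i),\qquad R(a,b)=\prod_i\frac{\pi_{\nu_i}(c_i,b_i)}{1+\kappa\nu_ic_i}.
\]
Then $Q$ is a probability law under which $b$ is uniform on $S$, and the pairs $(c_i,b_i)$, revealed in Bob's order, have conditional laws $\pi_{\nu_i}$. The factors of $R$ are $\frac12\pi_{\nu_i}(b_i|c_i)$. For fixed $a$, both $c_i$ and $\nu_i$ are determined by Bob's earlier outputs. Summing along his tree therefore gives
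\begin{equation}\label{Rmarg}
\sum_bR(a,b)=2^{-N}=P(a).
\end{equation}
Consider the sums
\[
\Lambda_0=\sum_i\log(1+\nu_ib_i),\qquad\Lambda_1=\sum_i\log(1+\kappa\nu_ic_i),\qquad\Lambda_2=\sum_i\ell_{\nu_i}(c_i,b_i).
\]
On the support of $Q$ we have $\Lambda_0=t^2$, $Q=e^{\Lambda_1}R$ and $Q=e^{t^2+\Lambda_2}P$.

If a sign $b$ has mean $\nu$, then $\log(1+\nu b)$ has mean $D(\nu)=\sum_{k\ge1}\nu^{2k}/(2k(2k-1))$. Its variance is $(1-\nu^2)\operatorname{artanh}^2\nu$, read as $0$ at $\nu=\pm1$, which is at most $\nu^2\le2D(\nu)$. Also $D(\kappa\nu)\le\kappa^2D(\nu)$. Using \eqref{onestep}, we find that the terms of $\Lambda_0,\Lambda_1,\Lambda_2$ have conditional means and variances under $Q$ at most $D(\nu_i)$ times
\[
1,\quad\kappa^2,\quad\frac{\Delta^2}{1-\theta}\qquad\text{and}\qquad2,\quad2\kappa^2,\quad\frac{8\Delta^2}{(1-\theta)^2},
\]
respectively, with equality for the first mean. In particular $V=\sum_iD(\nu_i)$ has mean $t^2$. Subtracting the conditional means turns each sum into a martingale. By Chebyshev's inequality, each of
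\[
V\le t^2+4t,\qquad\Lambda_1\le\kappa^2V+4\kappa t,\qquad\Lambda_2\le\frac{\Delta^2V+8\Delta t}{1-\theta}
\]
fails with $Q$-probability at most $1/8$. So there is a set $\mathcal G$ in the support of $Q$, with $Q(\mathcal G)\ge5/8$, on which
\[
\Lambda_1\le\kappa^2t^2+8\kappa t,\qquad\Lambda_2\le\frac{\Delta^2t^2+12\Delta t}{1-\theta}.
\]
By \eqref{Rmarg}, $Q(\mathcal G,\ a\in A)\le e^{\kappa^2t^2+8\kappa t}P(A)\le e^{-36}$. Hence $Q(\mathcal G,\ a\notin A)\ge1/2$, and
\[
P(a\notin A,\ b\in S)\ge\frac12\exp\Bigl(-t^2-\frac{\Delta^2t^2+12\Delta t}{1-\theta}\Bigr).
\]
This implies the claim.
\end{proof}

We combine Lemmas \ref{wired} and \ref{tilt} into three bounds on $g$. The constants below do not depend on $n$, $N$, the wirings or the sets $S_r$.

\begin{Lemma}\label{est}
Let $\omega=\omega_\eta$ with $1/2\le\eta\le3/4$, let $n\ge2$, and suppose that all $\mu_r>0$. Put
\[
L=\sum_r\log(1/\mu_r),\qquad w=1+\sum_r(1/\mu_r-1).
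\]
There are absolute constants $\delta\in(0,1)$, $\eta_1\in(1/\sqrt2,3/4]$ and $C$, and constants $C_\eta$ depending only on $\eta$, such that
\begin{itemize}
\item[(a)] $g\ge e^{-(2-\delta)L}$ if $\eta\le\eta_1$;
\item[(b)] $g\ge e^{-L-C_\eta}$ if $\eta<1/\sqrt2$;
\item[(c)] $g\ge w\,e^{-2L-C}$ if $\eta=1/\sqrt2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\theta=\eta^2$ and $L_r=\log(1/\mu_r)$. We may assume that $L>0$ and that $L_1$ is the largest of the $L_r$. Since $f_r^{-q}\ge1$, Lemma~\ref{wired} gives
\begin{equation}\label{neg}
\E\Bigl(\min_{r\in\mathcal R}f_r\Bigr)^{-q}\le1+\sum_{r\in\mathcal R}\bigl(e^{qL_r/p}-1\bigr)
\end{equation}
for any nonempty set $\mathcal R$ of letters, with $p$ and $q$ as in \eqref{rhc}. We first prove (b), (c) and the auxiliary bound
\begin{equation}\label{aux}
g\ge e^{-3L/2-C'}\qquad(1/2\le\eta\le3/4),
\end{equation}
where $C'$ is an absolute constant.

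\emph{Case 1: $L_1\le L/2$.} By convexity, $1+\sum_r(e^{\lambda L_r}-1)\le2e^{\lambda L/2}$ for $\lambda>0$. Thus $w\le2e^{L/2}$, and \eqref{neg} with Jensen's inequality gives $g\ge2^{-1/q}e^{-L/(2p)}$. The choice $p=1/3$ has $q\ge5/27$, and yields \eqref{aux} and (c). If $\theta<1/2$, we may choose $p=1/2$, which yields (b).

\emph{Case 2: $L_1>L/2$.} Write $L_1=t^2$ and $L-L_1=z^2$ with $0\le z<t$. Put $h=\min_{r\ge2}f_r$ and $A=\{h<f_1\}$. Then
\[
g=\E[h1_A]+P_1(a\notin A,\ b\in S_1).
\]
Define $\kappa\in[0,\eta]$ by $\kappa t=\max\{0,\eta(t-z)-6\}$, and let $y=\kappa t+6$. We have
\[
y+\eta z=\max\{\eta t,\ \eta z+6\},\qquad(\eta-\kappa)t+6\le\eta z+12 .
\]
If $P(A)\le e^{-y^2}$, then Lemma~\ref{tilt} bounds the second term of $g$. Otherwise we bound the first term, as in \cite{MORSS}. By \eqref{neg}, $\E h^{-q}\le e^{qz^2/p}$. H\"older's inequality gives
\[
\E[h1_A]\ge P(A)^{1+1/q}\,(\E h^{-q})^{-1/q}\ge\exp\bigl(-y^2-y^2/q-z^2/p\bigr).
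\]
Subject to $\theta q+p=1-\theta$, the infimum of $y^2+y^2/q+z^2/p$ is
\[
y^2+\frac{(\eta y+z)^2}{1-\theta}=z^2+\frac{(y+\eta z)^2}{1-\theta}.
\]
Since $z<t$, in both situations
\[
-\log g\le\max\Bigl\{z^2+\frac\theta{1-\theta}\,t^2,\ \ t^2+\frac{(\eta z+12)^2}{1-\theta}\Bigr\}.
\]
As $\theta/(1-\theta)\le9/7<3/2$, this gives \eqref{aux}. If $\theta/(1-\theta)<1$, it gives (b). If $\theta=1/2$, the maximum is at most $t^2+2z^2+576=2L-t^2+576$. Since $w\le e^{t^2}+e^{z^2}\le2e^{t^2}$, we get (c).

It remains to prove (a). If $L\le1/2$, then $g\ge1-\sum_r(1-\mu_r)\ge1-L\ge e^{-3L/2}$. If $L\ge L_*:=\max\{1,4C'\}$, then $g\ge e^{-7L/4}$ by \eqref{aux}. In the remaining range, put $p=\min\{1/2,1-\theta\}$. For $0<\lambda<1$, apply the logarithmic inequality of Lemma~\ref{wired} to the functions $\lambda+(1-\lambda)1_{S_r}$, noting that $\|\cdot\|_{1-\theta}\ge\|\cdot\|_p$. We get
\[
\lambda+g\ge\E\prod_r\bigl(\lambda+(1-\lambda)f_r\bigr)\ge\prod_r\bigl(\mu_r+(1-\mu_r)\lambda^p\bigr)^{1/p}\ge e^{-L/p}\bigl(1+\sqrt\lambda\,L\bigr).
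\]
The choice $\sqrt\lambda=Le^{-L/p}/2$ gives
\[
g\ge e^{-L/p}+\tfrac14L^2e^{-2L/p}.
\]
For $p=1/2$ the right side strictly exceeds $e^{-2L}$ on the compact interval $1/2\le L\le L_*$. By continuity, it exceeds $e^{-(2-\delta)L}$ there for some $\delta\in(0,1/4]$ and all $p$ close enough to $1/2$. This proves (a).
\end{proof}

\begin{Th}\label{main}
There are absolute constants $n_0$ and $\eta_1>1/\sqrt2$ with the following properties.
\begin{itemize}
\item[(i)] If $n=2$ or $n\ge n_0$, then $s_n(\omega_\eta)<2n$ if and only if $\eta\le1/\sqrt2$.
\item[(ii)] If $1/\sqrt2<\eta\le\eta_1$, then $s_n(\omega_\eta)=2n$ for every $n\ge2$.
\item[(iii)] If $\eta<1/\sqrt2$, there is an integer $K=K(\eta)$ such that $s_n(\omega_\eta)\le2n-\lfloor n/K\rfloor$ for every $n\ge2$.
\end{itemize}
\end{Th}

\begin{proof}
For $\eta>1/\sqrt2$ the box is not macroscopically local, so $s_n(\omega_\eta)\ge2n$ by Theorem~\ref{lower}. By Lemma~\ref{est}(a) and \eqref{samples}, two samples for each letter suffice when $\eta\le\eta_1$. This proves (ii) and one direction of (i).

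For the rest we use an elementary fact. Given $\delta,c\in(0,1)$, there is an integer $K$ such that
\begin{equation}\label{elem}
\max\{s^\delta,cs\}\ge1+(s-1)/K\qquad\text{for all $s\ge1$}.
\end{equation}
Indeed, $(\max\{s^\delta,cs\}-1)/(s-1)$ is positive and continuous on $(1,\infty)$, with positive limits at both ends.

By monotonicity, it suffices to prove the other direction of (i) for $\eta=1/\sqrt2$. The case $n=2$ is treated in the Appendix. In general $w\le e^L$, so parts (a) and (c) of Lemma~\ref{est}, together with \eqref{elem}, give an absolute constant $n_0$ such that
\[
ge^{2L}\ge1+(w-1)/n_0 .
\]
Choose a letter uniformly at random. Take one sample for it and two for every other letter. This list has at most $2n-1$ entries, and
\[
\Pr(I\subseteq S)=e^{-2L}\cdot\frac1n\sum_r\frac1{\mu_r}=e^{-2L}\Bigl(1+\frac{w-1}n\Bigr).
\]
For $n\ge n_0$ this is at most $g$, and Lemma~\ref{list} applies.

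In (iii) we may assume $\eta\ge1/2$. Parts (a) and (b) of Lemma~\ref{est}, with \eqref{elem}, give $ge^{2L}\ge1+(e^L-1)/K$ for some $K=K(\eta)$. Split the letters into $K$ groups, each of size at least $\lfloor n/K\rfloor$, and choose a group uniformly at random. Take one sample for each letter in that group and two for every other letter. If $L^{(j)}$ is the sum of the $L_r$ over group $j$, then
\[
\Pr(I\subseteq S)=e^{-2L}\cdot\frac1K\sum_je^{L^{(j)}}\le e^{-2L}\Bigl(1+\frac{e^L-1}K\Bigr)\le g,
\]
as required.
\end{proof}

Next we show that the growth permitted by Theorem~\ref{noise} as $\eta\to1$ really occurs. The ratio of the two bounds below is at most $2(1+\eta^2)(2-\eta^2)\le9/2$.

\begin{Th}\label{growth}
For $n\ge2$ and $0<\eta<1$,
\[
\frac n{2(1-\eta^4)}\le s_n(\omega_\eta)\le n\Bigl\lceil\frac1{1-\eta^2}\Bigr\rceil .
\]
\end{Th}

\begin{proof}
Only the lower bound remains to be shown. Use the channel from the proof of Theorem~\ref{lower}, and a list of at most $m=s_n(\omega_\eta)$ entries. The two smallest sets $I_r$ have total size at most $2m/n$. So some pair $r\ne r'$ satisfies $|I_r|+|I_{r'}|\le2m/n$ with probability at least $n^{-2}$. Choose $M$ disjoint random pairs $(i_l,j_l)$ of copies in block $r$, and uniform signs $e_l$. Put
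\[
Z(b)=\frac1{\sqrt M}\sum_le_l\,b_{i_l}b_{j_l},\qquad S_r=S_{r'}=\{Z>t\},
\]
and let $S$ contain all outputs with other letters. Write $\Psi(t)$ for the probability that a standard Gaussian variable exceeds $t$.

When the copies are chosen with replacement, $Z(b)$ and $Z(b')$ have variance $1$. Their covariance is the square of the average of $b_ib'_i$ over the block, so it is nonnegative. By Slepian's inequality \cite{Slep}, $k$ jointly Gaussian standard variables with nonnegative correlations all exceed $t$ with probability at least $\Psi(t)^k$. The limiting argument used for \eqref{listside} now gives $\liminf\Pr(I\subseteq S)\ge n^{-2}\Psi(t)^{2m/n}$.

Let Alice give input $1$ to the copies $i_l$ and input $0$ to the copies $j_l$. The conditional mean of $Z(b)$ given $a$ is $\eta^2Z(a)$ under $P_r$, and $-\eta^2Z(a)$ under $P_{r'}$. She sends a letter for which it is nonpositive. Given $a$, the terms of $Z(b)$ are independent and have total variance $1-\eta^4$. The Berry--Esseen theorem gives $\mathcal N(S|x)\le\Psi\bigl(t/\sqrt{1-\eta^4}\bigr)+O(M^{-1/2})$. Hence
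\[
n^{-2}\Psi(t)^{2m/n}\le\Psi\bigl(t/\sqrt{1-\eta^4}\bigr)
\]
for every $t$. Since $\log\Psi(t)\sim-t^2/2$ as $t\to\infty$, we get $2m/n\ge1/(1-\eta^4)$.
\end{proof}

For a one-bit channel, the threshold extends from the boxes $\omega_\eta$ to all correlation boxes with two receiver inputs.

\begin{Th}\label{tri}
Let $\omega$ be a correlation box with two inputs for Bob and any number of inputs for Alice. Then $s_2(\omega)=2$ if $\omega$ is local, $s_2(\omega)=3$ if it is quantum but not local, and $s_2(\omega)\ge4$ if it is not quantum.
\end{Th}

\begin{proof}
Shared randomness replaces a local box. A quantum box has $s_2\le3$ by the Appendix, and any other box has $s_2\ge4$ by Theorem~\ref{lower}. It remains to show that $s_2=2$ implies locality. This is the mechanism behind the examples of \cite{CLMW,FW}.

Use one copy, and let Bob use the received bit as his input. A list of two entries consists of one sign $b^{(0)}$ for input $0$ and one sign $b^{(1)}$ for input $1$. For any signs $e,e'$ and any $u$, Lemma~\ref{list} gives
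\[
\Pr\bigl(b^{(0)}=e,\ b^{(1)}=e'\bigr)\le\frac14\sum_{a=\pm1}\min\{1+ae\gamma_{u0},\,1+ae'\gamma_{u1}\}=\frac{2-|e\gamma_{u0}-e'\gamma_{u1}|}4 .
\]
With $p_\pm=\Pr(b^{(1)}=\pm b^{(0)})$, it follows that $|\gamma_{u0}\pm\gamma_{u1}|\le2p_\pm$. Now take $b^{(0)}$ uniform, and independently let $b^{(1)}=\pm b^{(0)}$ with probability $p_\pm$. Give Alice's output the conditional mean $b^{(0)}(\gamma_{u0}\pm\gamma_{u1})/(2p_\pm)$. This is a local model of $\omega$.
\end{proof}

\begin{Rem}
Since $2n\le n^2$, the post-quantum boxes of Theorem~\ref{main}(ii) obey the $n^2$ bound proposed in \cite{FW} for every $n\ge2$, under all wirings of any number of copies. What locates Tsirelson's bound is the strict inequality $s_n<2n$. This inequality does not hold for all quantum boxes: by \cite{Tav}, there are quantum boxes with arbitrarily large $s_3$. Our characterizations concern only the families specified in Theorems \ref{main} and \ref{tri}.

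We have not settled whether $s_n(\omega_{1/\sqrt2})<2n$ for $3\le n<n_0$; there we only have the upper bound $2n$. Our proof gives a very large $n_0$, and an $\eta_1$ very close to $1/\sqrt2$. By Theorem~\ref{growth}, the best possible $\eta_1$ is at most $(3/4)^{1/4}$.
\end{Rem}

\appendix
\section{A list of three entries for quantum correlation boxes}

Let $\omega$ be a quantum correlation box with two inputs for Bob. We show that $s_2(\omega)\le3$. Two entries of the list are drawn according to the overlaps of Bob's measurements, as in \cite{FW}; the third is uniformly random.

Write $\gamma_{uv}=\langle\alpha_u,\beta_v\rangle$ with unit vectors. After projecting the $\alpha_u$ onto the span of $\beta_0$ and $\beta_1$, we may assume that all the vectors lie in $\mathbb R^3$, with $|\alpha_u|\le1$ and $|\beta_v|=1$. Let $\vec\sigma$ be the vector of Pauli matrices, and let $v_i^r(b)$ be the inputs in Bob's $r$th wiring. Put
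\[
\rho_a=\bigotimes_i\tfrac12\bigl(\mathbf1+a_i\,\alpha_{u_i(a)}\cdot\vec\sigma\bigr),\qquad
E^r_b=\bigotimes_i\tfrac12\bigl(\mathbf1+b_i\,\beta_{v^r_i(b)}\cdot\vec\sigma\bigr).
\]
Then $P_r(b|a)=\tr\rho_aE_b^r$. Summing along the trees gives $\sum_a\rho_a=\sum_bE^r_b=\mathbf1$. For fixed $r$, the $E_b^r$ are projections summing to the identity, so $\Pi_r=\sum_{b\in S_r}E_b^r$ is a projection. Set
\[
d=2^N,\qquad\mu=\frac{\mu_1+\mu_2}2,\qquad c=\frac1d\tr\Pi_1\Pi_2,\qquad D=\Pi_1-\Pi_2 .
\]
Let $I$ consist of entries $(1,b)$ and $(2,b')$, drawn jointly with probability $\frac1d\tr E^1_bE^2_{b'}$, and of one independent, uniformly random output. Then $\Pr(I\subseteq S)=c\mu$.

We have $\tr D^2=2d(\mu-c)$. The rank of $D$ is at most $2d\min\{\mu,1-\mu\}$, since also $D=(\mathbf1-\Pi_2)-(\mathbf1-\Pi_1)$. By the Cauchy--Schwarz inequality,
\[
\mu-g=\frac1{2d}\sum_a|\tr\rho_aD|\le\frac{\tr|D|}{2d}\le\sqrt{\min\{\mu,1-\mu\}\,(\mu-c)}.
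\]
Now bound the geometric mean by the arithmetic mean. If $\mu\le1/2$, the result is $\mu-c/2\le\mu(1-c)$. If $\mu\ge1/2$, it is $(1-c)/2\le\mu(1-c)$. In both cases $g\ge c\mu$, and Lemma~\ref{list} gives a simulation with three letters.

\end{document}
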